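# The Step Size of Distributed Gradient Tracking Is NP-Hard to Approximate and Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest step size for which distributed gradient tracking achieves $O(1/K)$ convergence on all $\beta$-smooth convex problems over a given directed network of $n$ agents. For every fixed dimension $d\ge4$, it is NP-hard to distinguish networks on which the step size $1/(4\beta)$ always works from networks on which the step size $n^{-1/7}/\beta$ diverges on strongly convex quadratics. The same gap occurs unconditionally on a single network when the dimension increases from any odd $d\ge3$ to $d+1$. It also occurs between two networks with identical eigenvalues and singular values. Hence every dimension-independent convergence certificate is conservative by a polynomial factor on some networks. The proof combines a dissipation inequality with a geometric obstruction that holds only in low dimension.

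## I. Introduction

Gradient tracking [1], [2] lets a network of agents minimize an average of convex functions with a constant step size. How large that step size may be depends on the weight matrix $W$. For $\beta$-smooth objectives, Qu and Li [1] proved an $O(1/K)$ rate for step sizes up to $(1-\sigma_2)^2/(160\beta)$, where $\sigma_2$ is the second-largest singular value of $W$. For symmetric weights, sharper results are available [3], including exact worst-case rates under strong convexity [4].

A different line of work replaces hand-derived bounds with certificates found by semidefinite programming [5]–[8]. Han [9] obtained such a certificate for gradient tracking without strong convexity. It is a linear matrix inequality (LMI) that uses the entries of $W$, and one solution is valid in every dimension $d$ of the decision variable. In a two-agent example it certifies the step size $1.13$, where [1] gives $1.56\times10^{-3}$.

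This raises the question of how far the computational approach can go. Can a sufficiently rich class of storage functions and supply rates recover the true step size of every network, at least up to a constant factor? Is anything lost by ignoring the dimension?

*Contribution.* We show that no efficient method can recover the true step size, unless P = NP, and that ignoring the dimension can cost a polynomial factor. Theorem 8 constructs positive, normal, doubly stochastic matrices for which the largest admissible step size is either at least $1/(4\beta)$ or at most $n^{-1/7}/\beta$. Which case occurs can be made to depend on an NP-complete problem, on the dimension alone, or on the eigenvectors of $W$ alone. The algorithm is the unmodified one of [1], [2], and all agents have the same smoothness constant.

## II. Problem Description

### A. Notation

A *stack* is a list of vectors in $\mathbb R^d$ or $\mathbb C^d$, one per agent. Weight matrices act on the agent index. We write $\bar x$ for the mean of a stack, $|\cdot|$ for the Euclidean norm, and $J_n=\mathbf 1\mathbf 1^T/n$.

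For $p,q\in\mathbb C^d$, the Hermitian product is $p^*q$ and the bilinear product is $p^Tq$. A subspace of $\mathbb C^d$ is *isotropic* if the bilinear product vanishes on it. Such a subspace is orthogonal to its conjugate, so its dimension is at most $\lfloor d/2\rfloor$, and this bound is attained.

For a sequence $v$, let $(v^+)^k=v^{k+1}$ and $\Delta v=v^+-v$. The $\ell_2$-norm is $\|v\|$, and $\|v\|_K$ is the norm over $0\le k\le K$. Inner products of sequences are summed over time. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. The letter $C$ denotes a quantity that may depend on the network, the objectives and the initial point, but not on $K$.

### B. Problem description

The agents minimize $f_0=\frac1n\sum_{j=1}^nf_j$ over $\mathbb R^d$. Scaling the objectives lets us take $\beta=1$.

**Assumption 1.** Each $f_j$ is convex and $1$-smooth, and $f_0$ attains its minimum $f_0^\star$ at some point $x^\star$.

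Let $W$ be doubly stochastic and $u_j^k=\nabla f_j(x_j^k)$. Gradient tracking with step size $\eta$ is
$$x^{k+1}=Wx^k-\eta s^k,\qquad s^{k+1}=Ws^k+u^{k+1}-u^k,\qquad s^0=u^0. \tag{1}$$
We call $\eta$ *admissible in dimension $d$* if, for all objectives satisfying Assumption 1 and all $x^0$, the running averages $\hat x_j^K=\frac1{K+1}\sum_{k=0}^Kx_j^k$ satisfy
$$\frac1n\sum_{j=1}^n\big[f_0(\hat x_j^K)-f_0^\star\big]\le\frac{C}{K+1}\qquad\text{for all }K. \tag{2}$$
This is the guarantee studied in [1], [9]. Let $\eta_d(W)$ be the supremum of the admissible step sizes. Admissibility passes to smaller step sizes, by scaling the objectives, and to smaller dimensions, by padding.

We reduce from *set splitting*. An instance is a list of triples from $\{1,\dots,V\}$, with repetitions allowed. It is *splittable* if the points can be two-colored so that no triple is monochromatic. Deciding this is NP-complete [10, Problem SP4].

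## III. Convergence Analysis

The network consists of weakly linked rings of twelve agents, attached to a large, well-mixed group. Each ring carries two travelling waves of the same frequency. The waves can persist only if they occupy orthogonal planes of $\mathbb R^d$ and have matching amplitudes. The weak links impose linear relations among the amplitudes of different rings. The algorithm diverges if all these requirements can be met, and it converges if they are far from being met.

### A. Basic properties of convex functions

We use the following standard facts [11].

**Proposition 2.** If $f$ is convex and $1$-smooth, then
$$0\le f(v)-f(w)-\langle\nabla f(w),v-w\rangle\le\tfrac12|v-w|^2, \tag{3}$$
$$\langle\nabla f(v)-\nabla f(w),v-w\rangle\ge|\nabla f(v)-\nabla f(w)|^2. \tag{4}$$

Averaging (3) over the agents, as in [1], [9], gives
$$f_0(v)-f_0(w)\le\langle\bar u^k,v-w\rangle+\frac1{2n}\sum_j|x_j^k-v|^2 \tag{5}$$
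for all $v,w\in\mathbb R^d$. From (1) we also obtain $\bar x^{k+1}=\bar x^k-\eta\bar u^k$ and
$$x^{k+2}-2Wx^{k+1}+W^2x^k=-\eta\,\Delta u^k. \tag{6}$$

### B. A system of vector constraints

A *design* is a pair of rational subspaces $\mathcal P,\mathcal Q\subseteq\mathbb R^M$. A *configuration* in dimension $d$ is a pair $p\in\mathcal P\otimes\mathbb C^d$, $q\in\mathcal Q\otimes\mathbb C^d$. We view it as $M$ pairs $(p_l,q_l)$ of vectors in $\mathbb C^d$. The *defect* of a pair is
$$\delta(p_l,q_l)=\big||p_l|^2-|q_l|^2\big|+|q_l^*p_l|+|p_l^Tp_l|+|p_l^Tq_l|+|q_l^Tq_l|.$$

The design is *solvable* in dimension $d$ if some configuration consists of unit vectors and has all defects zero. It is *$\gamma$-obstructed* in dimension $d$ if every configuration satisfies
$$\max_l\delta(p_l,q_l)\ge\gamma\max_l\max\{|p_l|^2,|q_l|^2\}.$$
Repeating every index $l$ the same number of times preserves both properties. We may therefore take $M$ as large as we wish.

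**Lemma 3.** Fix $m\ge2$. There are $\gamma>0$ and a polynomial-time map from set splitting instances to designs such that:

1. A splittable instance gives a design that is solvable in dimension $2m$.
2. Any other instance gives a design that is $\gamma$-obstructed in dimension $2m+1$.
3. The empty instance ($V=0$) gives a design that is $\gamma$-obstructed in dimension $2m-1$.

The numbers $M$, $\dim\mathcal P$ and $\dim\mathcal Q$ depend only on $m$, $V$ and the number of triples.

*Proof.* Take variables $e_0,\dots,e_V$ and $c_1,\dots,c_{2m-2}$, and two lists of linear forms:

- the first list contains $e_0$, the forms $e_v$ and $e_0+e_v$ for each point $v$, and $e_0+e_{v_1}+e_{v_2}+e_{v_3}$ for each triple;
- the second list contains all $c_\alpha$, and all $c_\alpha-c_{\alpha'}$ with $\alpha<\alpha'$.

Let $l$ range over all pairs consisting of one form from each list, and let $p_l$ and $q_l$ be the values of these two forms. This defines $\mathcal P$ and $\mathcal Q$, of dimensions $V+1$ and $2m-2$. Put $\varpi=e^{2\pi i/3}$.

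Suppose the instance is splittable. Inside an $m$-dimensional isotropic subspace of $\mathbb C^{2m}$, choose a unit vector $e_0$. Its orthogonal complement in that subspace has real dimension $2m-2$. Choose unit vectors $c_\alpha$ there with $\operatorname{Re}c_\alpha^*c_{\alpha'}=1/2$ for $\alpha\ne\alpha'$. Set $e_v=\varpi^{\pm1}e_0$ according to the color of $v$. Since $1+\varpi+\varpi^{-1}=0$, every form has unit norm. This proves the first claim.

For the other claims, consider a configuration whose largest norm is $1$ and whose defects are at most $\gamma$. All squared norms then lie in $[1-2\gamma,1]$.

Suppose first that $\gamma=0$. The $c_\alpha$ have a nonsingular real Gram matrix, so their complex span $F$ has dimension at least $m-1$. By polarization, $F$ is isotropic. It is orthogonal to $e_0$ and $e_v$ in both products. Thus $F\oplus\mathbb Ce_0$ is isotropic of dimension at least $m$. This is impossible in $\mathbb C^{2m-1}$, and compactness gives the third claim.

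In $\mathbb C^{2m+1}$, the space $F\oplus\operatorname{span}\{e_0,e_v\}$ is isotropic, again by polarization. Hence $e_0$ and $e_v$ are collinear. Together with $|e_0|=|e_v|=|e_0+e_v|$, this gives $e_v=\varpi^{\pm1}e_0$.

This argument involves only the $2m$ vectors $e_0,e_v,c_1,\dots,c_{2m-2}$. By compactness, there is $\gamma\in(0,1/10)$, depending only on $m$, such that defects at most $\gamma$ force $|e_v-\varpi^{\pm1}e_0|\le1/10$ for one of the signs. Color each point by that sign. A monochromatic triple would give a form of norm at least $\sqrt7\,|e_0|-3/10>1$. So the instance is splittable, which proves the second claim. ∎

### C. Choice of network

Given a design, set
$$N=12M,\qquad\theta=N^{-4},\qquad\varepsilon=N^{-46},\qquad n=N^{287}.$$
The first $N$ agents form the *core*. They are indexed by a ring $l\le M$ and a position $t\in\mathbb Z_{12}$. Let $P$ be the shift $(Pv)_t=v_{t+1}$, and define
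$$L_0(b)=(1+2b^{-2})I-\tfrac12(1+b^{-1})^2P-\tfrac12(1-b^{-1})^2P^T.$$
From now on $b=3^{1/4}$, and $\tilde b$ is a rational number within $\theta^2$ of $b$.

Let $\Pi_{\mathcal P}$ and $\Pi_{\mathcal Q}$ be the orthogonal projectors onto $\mathcal P^\perp$ and $\mathcal Q^\perp$. Define
$$E=\Pi_{\mathcal P}\otimes\Big(\frac{I+P^6}2-J_{12}\Big)+\Pi_{\mathcal Q}\otimes\frac{I-P^6}2,$$
$$L^\circ=I_M\otimes L_0(b)-\frac{J_N}{20}+\frac E{20N},\qquad L=I_M\otimes L_0(\tilde b)-\frac{J_N}{20}+\frac E{20N}-\theta I.$$
All row and column sums of $L$ equal $\ell=\tilde b^{-2}-1/20-\theta$. The weight matrix is
$$W=\begin{bmatrix}I_N-\varepsilon L&0\\0&(1-\varepsilon\ell)J_{n-N}\end{bmatrix}+\varepsilon\ell J_n. \tag{7}$$

Let $\zeta=e^{i\pi/6}$ and $\chi_\nu=(\zeta^{\nu t})_{t\in\mathbb Z_{12}}$. The eigenvalue of $L_0(b)$ on $\chi_\nu$ is
$$\lambda_\nu=1+2b^{-2}-(1+b^{-2})\cos\frac{\nu\pi}6-\frac{2i}b\sin\frac{\nu\pi}6.$$
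With $a=(1+b^2)/2$ and $\omega_0=(b-b^{-1})/2$, substitution gives
$$i\omega_0+\lambda_2=a(1-i/b),\qquad i\omega_0+\lambda_{-1}=(i/b)\,a(1-i/b). \tag{8}$$
Finally, define $\kappa(\lambda)=2\operatorname{Re}\lambda-1-(\operatorname{Im}\lambda)^2$.

**Lemma 4.** For large $N$, the following hold.

1. $W$ is rational, entrywise positive, normal, doubly stochastic, and computable in polynomial time.
2. $L$ and $L^\circ$ have a common orthonormal eigenbasis. Each eigenvalue of $L$ equals the corresponding eigenvalue of $L^\circ$ plus $-\theta+O(\theta^2)$. It has real part at least $1/2$ and modulus at most $4$.
3. On the *critical* spaces $\mathcal P\otimes\chi_{\pm2}$ and $\mathcal Q\otimes\chi_{\pm1}$, the eigenvalues of $L^\circ$ are $\lambda_{\pm2}$ and $\lambda_{\pm1}$, and $\kappa=0$. On their orthogonal complement, $\kappa\ge1/(10N)$.

*Proof.* The two ring factors in $E$ project onto the $\chi_\nu$ with $\nu$ even and nonzero, and with $\nu$ odd, respectively. So $E$ is an orthogonal projector, and all terms in $L$ and $L^\circ$ are commuting normal matrices. The entries of $E$ have modulus at most $1$, so the off-diagonal entries of $L$ are nonpositive. Together with (7), this gives the first claim.

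The second claim follows from the formula for $\lambda_\nu$ and $b^{-2}-1/20>0.52$. For the third,
$$\kappa(\lambda_\nu)=\Big(2\cos\frac{\nu\pi}6-1\Big)\Big(\frac2{\sqrt3}\cos\frac{\nu\pi}6-1\Big).$$
This is zero for $\nu=\pm1,\pm2$ and exceeds $0.15$ otherwise. The term $-J_N/20$ lowers $\kappa$ by $1/10$ on $\mathbf 1$. The term $E/(20N)$ raises it by $1/(10N)$ on the range of $E$. ∎

To a configuration $(p,q)$ we associate the core stack
$$X_{l,t}=\zeta^{2t}p_l+b\,\zeta^{-t}q_l. \tag{9}$$

### D. Divergence on solvable designs

**Proposition 5.** Suppose the design is solvable in dimension $d$ and $N$ is large. Then there are strongly convex quadratics satisfying Assumption 1, and an initial point, for which (1) with $\eta=n^{-1/7}$ gives $f_0(\hat x_j^K)\to\infty$ at every core agent.

*Proof.* Let $\tilde\lambda_2$ and $\tilde\lambda_{-1}$ be the eigenvalues of $L$ on $\mathcal P\otimes\chi_2$ and $\mathcal Q\otimes\chi_{-1}$. Consider the equation
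$$(\xi+\tilde\lambda_2)^2+b^2(\xi+\tilde\lambda_{-1})^2+\theta\xi=0. \tag{10}$$
By (8), the polynomial $(\xi+\lambda_2)^2+b^2(\xi+\lambda_{-1})^2$ vanishes at $i\omega_0$, with derivative $4a(1+i\omega_0)$. Hence (10) has a root
$$\xi=i\omega_0+\theta-\frac{i\omega_0\theta}{4a(1+i\omega_0)}+O(\theta^2).$$
Its real part is positive, so $z=1+\varepsilon\xi$ satisfies $|z|>1$.

Form $X$ from a solving configuration and set $U=-(\xi+L)^2X/\xi$. At a core agent $j=(l,t)$, both $X_j$ and $U_j$ lie in the isotropic span of the orthonormal pair $p_l,q_l$. Moreover $|U_j|=O(1)$, and (10) gives $X_j^*U_j=\theta$.

Let $R_j=U_j-\theta X_j/4$. Since $|X_j|^2=1+b^2<3$, the number $X_j^*R_j$ is real and at least $\theta/4$. Define
$$H_j=\frac\theta4I+\frac{2\operatorname{Re}(R_jR_j^*)}{X_j^*R_j}.$$
This matrix is real, symmetric and positive definite, with norm $O(1/\theta)\le N^5$. Because $R_j^TX_j=0$, it satisfies $H_jX_j=U_j$.

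Give core agent $j$ the Hessian $H_j/N^5$, and every other agent the Hessian $I$. Extend $X$ and $U$ by zero outside the core. Both have mean zero, so
$$(z-W)^2X=-\varepsilon^2\xi U=-\eta(z-1)U/N^5,$$
where we used $\eta=n^{-1/7}=\varepsilon N^5$. Thus $x^k=\operatorname{Re}(z^kX)$ satisfies (6). Choose the linear terms of the objectives so that $u^0=(Wx^0-x^1)/\eta$. Then $x^k$ is the trajectory of (1).

Since $X_j^TX_j=0$, at each core agent
$$|\hat x_j^K|=\frac{|z^{K+1}-1|\,|X_j|}{\sqrt2\,|z-1|\,(K+1)}\to\infty.$$
The claim follows because $f_0$ is strongly convex. ∎

### E. Convergence on obstructed designs using dissipativity

In this subsection $\eta=1/4$ and $\partial=\Delta/\varepsilon$. Lemma 4 gives $\|I-\varepsilon L\|\le1-\varepsilon/4$. Hence $\partial+L$ has a causal inverse on $\ell_2(\mathbb Z)$, of norm at most $4$.

We first bound the gain of the core, viewed as a feedback loop driven by a reference signal $r$.

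**Proposition 6.** Suppose the design is $\gamma$-obstructed in dimension $d$, and $N$ is large in terms of $\gamma$. Let $x^0,\dots,x^K$ be any core stacks, with gradient stacks $u^k$. Set $g^k=\eta\varepsilon^{-2}\Delta u^k$ for $0\le k<K$, and $g^k=0$ otherwise. Define
$$Y=-(\partial+L)^{-2}g,\qquad r=x-Y.$$
Then $\|Y\|\le\|\partial r\|_{K-1}/(\theta\varepsilon)$.

*Proof.* Suppose not. Replacing each $f_j(x)$ by $c^{-2}f_j(cx)$ rescales all signals, so we may assume
$$\|Y\|^2+\|\partial Y\|^2=1,\qquad\rho:=\|\partial r\|_{K-1}\le\theta\varepsilon.$$

*Step 1: two supply rates.* Use the storage function
$$D^k=\sum_j\big[f_j(r_j^k)-f_j(x_j^k)+\langle u_j^k,Y_j^k\rangle\big].$$
It is nonnegative by convexity, and $D^0=0$ because $Y^0=0$. Apply the upper bound in (3) to the increment of $f_j(r_j)$, and the lower bound to that of $f_j(x_j)$. Since $|\nabla f_j(r_j)-u_j|\le|Y_j|$, we get
$$\Delta D^k\le\langle\Delta u^k,Y^{k+1}\rangle+|Y^k||\Delta r^k|+\tfrac12|\Delta r^k|^2.$$
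Summing over $0\le k<K$ gives
$$\langle g,Y^+\rangle\ge-\eta(\rho/\varepsilon+\rho^2/2)\ge-\theta.$$

Next, (4) gives $\pi_j^k:=\langle\partial x_j^k,g_j^k\rangle\ge4\varepsilon|g_j^k|^2$. Let $S=\sum_{j,k}\pi_j^k$. Then
$$\varepsilon\|g\|^2\le\frac S4,\qquad\sum_{j,k}|\langle\partial r_j^k,g_j^k\rangle|\le\varepsilon\|g\|^2+\frac{\rho^2}{4\varepsilon}\le\frac S4+\theta. \tag{11}$$
Using $(\partial+L)^2Y=-g$ and $\partial Y=\partial x-\partial r$ on the support of $g$, we obtain
$$\big\langle Y^++\partial Y,(\partial+L)^2Y\big\rangle+\varepsilon\|(\partial+L)^2Y\|^2\le2\theta-\frac S2. \tag{12}$$

*Step 2: the trajectory is nearly a critical oscillation.* At frequency $\varphi\in[-\pi,\pi]$, the symbol of $\partial$ is $\xi=(e^{i\varphi}-1)/\varepsilon$. With $\omega=(2/\varepsilon)\sin(\varphi/2)$, we have
$$|\xi|=|\omega|,\qquad\operatorname{Re}\xi=-\varepsilon\omega^2/2,\qquad|\xi-i\omega|\le\varepsilon\omega^2.$$
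On an eigenvector of $L$ with eigenvalue $\lambda$, the left side of (12) has the symbol
$$\operatorname{Re}\big[(1+(1+\varepsilon)\xi^*)(\xi+\lambda)^2\big]+\varepsilon|\xi+\lambda|^4.$$
Define $F_\lambda(\omega)=\operatorname{Re}[(1-i\omega)(i\omega+\lambda)^2]$. The symbol is at least
$$F_\lambda(\omega)+\varepsilon\omega^4\Big(1-\frac{1+\varepsilon}2\Big)-O(\varepsilon)(1+|\omega|^3)\ \ge\ F_\lambda(\omega)-O(\varepsilon).$$
Replacing $\lambda$ by the corresponding eigenvalue of $L^\circ$ changes $F_\lambda$ by $O(\theta)(1+\omega^2)$. Direct expansion gives the identity
$$F_\lambda(\omega)=(\omega\operatorname{Im}\lambda+\operatorname{Re}\lambda-1)^2+\kappa(\lambda)(1+\omega^2). \tag{13}$$
By Lemma 4, this is at least $(1+\omega^2)/(10N)$ off the critical spaces. For $\lambda_2$ and $\lambda_{-1}$ it equals $b^2(\omega-\omega_0)^2$ and $b^{-2}(\omega-\omega_0)^2$, respectively.

Decompose $Y^k=\operatorname{Re}X^k+Y_\perp^k$. Here $X^k$ has the form (9) for a configuration $(p^k,q^k)$, and $Y_\perp^k$ is orthogonal to the critical spaces. Since $\varepsilon|\omega|\le2$, we have $|\xi-i\omega_0|\le3|\omega-\omega_0|+\varepsilon|\omega|$. Parseval's identity, (12) and (13) now give $S=O(\theta)$ and
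$$\|Y_\perp\|+\|\partial Y_\perp\|+\|\partial X-i\omega_0X\|=O(\sqrt{N\theta})=O(N^{-3/2}). \tag{14}$$
By the normalization, $\|p\|^2+\|q\|^2$ lies between two positive absolute constants.

*Step 3: the oscillation has small defects.* Let $T=1/\varepsilon$. For $k\in\mathbb Z$ and each core agent $j$, put
$$\Psi_j^k=\varepsilon\sum_{h=k}^{k+T-1}\big\langle\partial Y_j^h,((\partial+L)^2Y)_j^h\big\rangle.$$
Because every $\pi_j^k$ is nonnegative, (11) and $S=O(\theta)$ give
$$\sum_{j,k}|\Psi_j^k|=O(\theta). \tag{15}$$

The part of $\Psi_j^k$ that contains $\partial^2Y$ equals
$$\tfrac12|\partial Y_j^{k+T}|^2-\tfrac12|\partial Y_j^k|^2-\frac{\varepsilon^2}2\sum_{h=k}^{k+T-1}|\partial^2Y_j^h|^2.$$
Summed over $j$ and $k$, the last term has magnitude $\frac\varepsilon2\|\partial^2Y\|^2\lesssim\varepsilon\|g\|^2+\varepsilon=O(\theta)$. All remaining terms of $\Psi_j^k$ are quadratic in $Y$ and $\partial Y$.

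Compare $Y$ with the pure oscillations $v^k(\tau)=\operatorname{Re}(e^{i\omega_0\tau}X^k)$. By (14),
$$\|X^+-e^{i\omega_0\varepsilon}X\|=O(\varepsilon N^{-3/2}).$$
Hence, uniformly for $0\le h\le T$,
$$\sum_k\Big(|Y^{k+h}-v^k(h\varepsilon)|^2+|\partial Y^{k+h}-\dot v^k(h\varepsilon)|^2\Big)=O(N^{-3}).$$
In the quadratic terms of $\Psi_j^k$, replace $Y$ by $v^k$, $\partial Y$ by $\dot v^k$, and $L$ by $L^\circ$. Then replace the Riemann sum by an integral. By Cauchy–Schwarz, the total absolute error over $j$ and $k$ is $O(N^{-3/2})$. Thus (15) yields
$$\sum_{j,k}|\Phi_j^k|=O(N^{-3/2}),\qquad\Phi_j^k=\int_0^1\Big\langle\dot v_j^k,\big((\tfrac d{d\tau}+L^\circ)^2v^k\big)_j\Big\rangle\,d\tau. \tag{16}$$

Let $Z=a^2(1-i/b)^2$ and $\vartheta=\int_0^1e^{2i\omega_0\tau}d\tau\ne0$. By (8),
$$\big((i\omega_0+L^\circ)^2X\big)_{l,t}=Z\big(\zeta^{2t}p_l-b^{-1}\zeta^{-t}q_l\big).$$
Dropping the indices $k$ and $l$, we find
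$$\Phi_t=\frac{\omega_0}2\operatorname{Im}\Big[Z(|p|^2-|q|^2)+\Big(bZ+\frac{Z^*}b\Big)\zeta^{3t}q^*p-\vartheta Z\big(\zeta^{4t}p^Tp+2\omega_0\zeta^tp^Tq-\zeta^{-2t}q^Tq\big)\Big].$$
As functions of $t$, the five terms have frequencies $0,\pm3,\pm4,\pm1,\pm2$, which are distinct modulo $12$. Also $\operatorname{Im}Z\ne0$ and $bZ+Z^*/b\ne0$. Taking Fourier coefficients therefore gives $\delta(p,q)\lesssim\sum_t|\Phi_t|$.

Apply the obstruction at each time $k$ and use (16):
$$\frac\gamma{2M}\big(\|p\|^2+\|q\|^2\big)\le\sum_{k,l}\delta(p_l^k,q_l^k)=O(N^{-3/2}).$$
Thus $\gamma=O(N^{-1/2})$, which is false for large $N$. ∎

It remains to show that the rest of the network supplies only a small reference signal.

**Proposition 7.** Under the hypotheses on the design and on $N$ in Proposition 6, the step size $\eta=1/4$ is admissible for $W$ in dimension $d$.

*Proof.* Consider a trajectory of (1). Let $y=x-\mathbf 1\bar x$, with core part $y_c$ and remaining part $y_o$. Take $v=\bar x^{k+1}$ and $w=\bar x^k$ in (5) and sum over $k$. This gives $\frac\eta2\|\bar u\|_K^2\le\frac1{2n}\|y\|_K^2+C$, and so
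$$\|\bar u\|_K\le\frac2{\sqrt n}\|y\|_K+C. \tag{17}$$

On stacks of mean zero, $W$ acts as the block-diagonal matrix in (7). Hence (6) implies
$$(I-J_{n-N})y_o^{k+2}=-\eta(I-J_{n-N})\Delta u_o^k.$$
We have $|\Delta u^k|\le|y^{k+1}|+|y^k|+\eta\sqrt n\,|\bar u^k|$. Since $y$ has mean zero, we also have $|J_{n-N}y_o^k|\le|y_c^k|$. Together with (17), these give
$$\|y\|_K\le2\|y_c\|_K+\tfrac58\|y\|_K+C.$$
Therefore
$$\|y\|_K\lesssim\|y_c\|_K+C,\qquad\|\bar u\|_K\lesssim n^{-1/2}\|y_c\|_K+C. \tag{18}$$

Define $g$, $Y$ and $r$ from the core iterates as in Proposition 6. For $0\le k<K$, the core rows of (6) read
$$(\partial+L)^2y_c=-g+\eta\varepsilon^{-2}\mathbf 1\Delta\bar u.$$
So, up to time $K$, the difference $y_c-Y$ is the response of $(\partial+L)^{-2}$ to the last term, plus an exponentially decaying transient that does not depend on $K$. Moreover $r=\mathbf 1\bar x+y_c-Y$ and $\partial\bar x=-\eta\bar u/\varepsilon$.

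The operators $(\partial+L)^{-2}$ and $\partial(\partial+L)^{-2}$ have norm $O(1)$. By (18),
$$\|y_c-Y\|_K+\|\partial r\|_{K-1}\lesssim\varepsilon^{-2}\sqrt N\,\|\bar u\|_K+C\lesssim N^{-51}\|y_c\|_K+C.$$
Since $\theta\varepsilon=N^{-50}$, Proposition 6 gives $\|y_c\|_K\lesssim N^{-1}\|y_c\|_K+C$. For large $N$, this bounds $\|y_c\|_K$ uniformly in $K$. By (18), both $y$ and $\bar u$ are square summable.

Finally, take $v=x_j^k$ and $w=x^\star$ in (5) and average over $j$. This is the base supply rate of [9], and it gives
$$\frac1n\sum_j\big[f_0(x_j^k)-f_0^\star\big]\le\frac{|\bar x^k-x^\star|^2-|\bar x^{k+1}-x^\star|^2}{2\eta}+\frac\eta2|\bar u^k|^2+\frac1n|y^k|^2.$$
The partial sums of the right side are bounded above. Jensen's inequality gives (2). ∎

### F. Main result

**Theorem 8.** Among rational, entrywise positive, normal, doubly stochastic matrices $W\in\mathbb R^{n\times n}$, the following hold.

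1. **Hardness.** For every fixed $d\ge4$, it is NP-hard to distinguish $\eta_d(W)\le n^{-1/7}$ from $\eta_d(W)\ge1/4$.
2. **Dependence on the dimension.** For every odd $d\ge3$, there are arbitrarily large $W$ with $\eta_d(W)\ge1/4$ and $\eta_{d+1}(W)\le n^{-1/7}$.
3. **Dependence on the eigenvectors.** For every $d\ge4$, there are arbitrarily large $W,W'$ with the same eigenvalues and singular values such that $\eta_d(W)\ge1/4$ and $\eta_d(W')\le n^{-1/7}$.

Each upper bound is witnessed by divergence on strongly convex quadratics.

*Proof.* For the first claim, apply Lemma 3 with $m=\lfloor d/2\rfloor$. Repeat indices until $N$ is large enough, and form (7). This takes polynomial time. Solvability passes to larger dimensions and obstruction to smaller ones. A splittable instance therefore gives $\eta_d(W)\le n^{-1/7}$ by Proposition 5. Any other instance gives $\eta_d(W)\ge1/4$ by Proposition 7.

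For the second claim, use the empty instance with $m=(d+1)/2$. Its design is obstructed in dimension $d$ and solvable in dimension $d+1$.

For the third claim, the spectrum of the normal matrix (7) depends only on $M$, $\dim\mathcal P$, $\dim\mathcal Q$ and $\tilde b$. Compare two instances with seven points and seven triples. The Fano plane is not splittable, whereas seven triples of distinct points through a common point are splittable. ∎

## IV. Discussions

### A. Comparison with computational certificates

A solution of the LMI in [9] proves convergence in all dimensions at once. On the networks in Theorem 8(2), it therefore cannot certify any step size above $n^{-1/7}$, although $1/4$ is admissible in dimensions $1,\dots,d$. This applies to every dimension-independent certificate, whatever storage functions and multipliers it uses. The reduction to $d=1$ in [5], [9] loses nothing for the LMI, but the algorithm itself can behave very differently across dimensions.

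Tailoring the certificate to a fixed $d\ge4$ does not remove the difficulty. Unless P = NP, no polynomial-time procedure always returns a step size in $(4n^{-1/7}\eta_d(W),\,\eta_d(W)]$.

The existence of short certificates is also limited. Suppose that every rational $\eta\le4n^{-1/7}\eta_d(W)$ had a sound certificate of admissibility, of polynomial size and checkable in polynomial time. The certificates for $\eta=n^{-1/7}$ would prove that set splitting instances are not splittable, and this would give NP = coNP.

### B. Comparison with previous bounds and hardness results

The bounds in [1], [3] depend on $W$ through spectral quantities, and the exact rates in [4] concern undirected graphs with a given spectral gap. Theorem 8(3) shows that on directed networks even the full spectrum of a normal matrix does not determine the step size within a polynomial factor.

Robust stability with structured uncertainty is known to be NP-hard [12], [13], as is verifying first-order methods on parametric quadratic programs [14]. Encoding discrete choices by complex numbers of unit modulus, as in Lemma 3, is in the spirit of [13]. Those results do not cover (1), where the only input is a stochastic matrix and every agent may have any smooth convex objective. In particular, Proposition 7 must exclude all nonlinear instabilities.

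The closest work on dimension concerns general Lur'e systems. Kharitenko and Scherer [15] proved that the Zames–Falb test [16] is exact when all dimensions are allowed. Kharitenko [17] showed that it is not exact for scalar systems. Theorem 8(2) gives an unbounded separation for a standard algorithm, between arbitrarily high consecutive dimensions.

Rotating trajectories in added coordinates were used to prove instability in [15], [18]. The two supply rates in Step 1 are classical multiplier inequalities [5], [16]. The new ingredients are the ring with two critical waves, given by (8) and (13), and the use of monotonicity at each time step to turn a nearly lossless trajectory into a low-dimensional vector configuration.

### C. Limitations

The hardness claim is proved for each fixed $d\ge4$. We do not prove hardness for $d\le3$, or for the dimension-free threshold $\inf_d\eta_d(W)$. The exponent $1/7$ has not been optimized. The constructed networks are very large, so the theorem limits worst-case guarantees and does not predict how the LMI performs on typical networks.

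## V. Conclusions

In every fixed dimension $d\ge4$, it is NP-hard to tell whether gradient tracking on a given directed network tolerates a constant step size or requires a polynomially small one. Adding one coordinate, or changing only the eigenvectors of the weight matrix, can move the algorithm from the first case to the second. Unless P = NP, an efficient analysis that is accurate within a constant factor must therefore restrict the networks or target the dimension-free threshold. Identifying the classes of directed networks for which the LMI of [9] has this accuracy remains open.
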